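# A SPECTRAL CRITERION FOR STABLE AND CONVERGENT SPARSE REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grasmair found operators with non-closed range for which the $s$-sparse vectors form a well-posedness class for every $s$. We ask whether this stability is compatible with convergence of $\ell^0$-regularization to solutions that are not sparse. Let $A$ be a bounded injective operator with non-closed range between real Hilbert spaces, with separable domain. We seek an orthonormal basis in which all sparsity classes are well-posed and, for every solution, the quasi-solutions from exact data converge to it as $s\to\infty$. We prove that such a basis exists if and only if, for some $0<q<1$, the essential spectrum of $(A^*A)^{1/2}$ meets $[qt,t]$ for all small $t>0$. The same criterion governs Tikhonov regularization with an $\ell^0$-penalty. If it fails, then in every basis with well-posed sparsity classes both methods are unbounded for a residual set of solutions. This happens for Grasmair's example.

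**Key words.** Sparsity, quasi-solutions, essential spectrum, conditional bases.

**MSC.** 65J20, 47A52, 46B15.

## 1. Introduction

A regularization method should be stable for each value of its parameter, and it should recover the solution as the regularization is removed. For methods that count non-zero coefficients, even the existence of minimisers can fail [8]. Grasmair [5] characterised the operators for which the set $X_s$ of $s$-sparse vectors is a well-posedness class. He showed that compact operators are excluded in infinite dimensions, and he constructed an operator with non-closed range for which every $X_s$ is such a class. This leaves the second requirement. If the solution is not sparse, do the quasi-solutions in $X_s$ approach it as $s\to\infty$? Can an ill-posed problem have both properties at all?

The closest convergence results concern other settings. In [4], lower bounds for the operator on all the sets $X_s$ enter the derivation of rates for $\ell^1$-regularization. In [13], the $\ell^0$-term is complemented by a convex penalty. Plato and Hofmann [10] obtain rates for a pure $\ell^0$-penalty and non-sparse solutions. They assume additional summability of the solution and that $\|Ax\|$ is equivalent to a weaker $\ell^a$-norm, which cannot occur for an ill-posed problem between Hilbert spaces. In the negative direction, Seidman [11] showed that least squares solutions in a prescribed chain of subspaces may diverge. This does not decide our question, because a quasi-solution adapts its subspace to the data.

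Our main result, Theorem 3.1, determines the bounded injective operators with non-closed range for which some orthonormal basis gives both stability and convergence. The essential spectrum of $|A|$ must approach zero without arbitrarily large multiplicative gaps. Thus the backward heat equation on $\mathbb R^d$ admits such a basis, while the operator of [5, Example 4.2] does not, however slowly its small eigenvalues decay.

The same spectral condition occurs in Olevskii's description of the operators that map some orthonormal basis onto a seminormalised conditional basis [9]. Our construction starts from such a basis and spreads vectors over long blocks of coordinates, a device used in [3, 14] and in [5, Example 4.2]. Most of the work lies in the converse. There the basis is arbitrary and the supports of the minimisers need not be nested, so the theory of Schauder bases does not apply directly. We use metric entropy and random restrictions instead.

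## 2. Stable bases

Throughout, $X$ and $Y$ are real Hilbert spaces, $X$ is separable and infinite dimensional, and $A\colon X\to Y$ is bounded, linear and injective. We normalise $\|A\|=1$. We denote by $E$ the spectral measure of $|A|=(A^*A)^{1/2}$ and by $\Sigma$ its essential spectrum.

An orthonormal basis $(e^i)$ identifies $X$ with $\ell^2(\mathbb N)$. We write $|x|_0=|\operatorname{supp}x|$ and
$$X_s=\{x:|x|_0\le s\},\qquad \sigma_s=\inf\{\|Ax\|:x\in X_s,\ \|x\|=1\}.$$
The orthogonal projections onto $\ell^2(S)$, $S\subset\mathbb N$, and onto a subspace $V$ are $\pi_S$ and $\pi_V$, and $x_S=\pi_Sx$.

For data $y\in Y$, the *quasi-solutions* of order $s$ are the solutions of
$$\|Az-y\|^2\to\min\quad\text{subject to }z\in X_s,\tag{2.1}$$
and Tikhonov regularization with parameter $\alpha>0$ is the problem
$$\|Az-y\|^2+\alpha|z|_0\to\min.\tag{2.2}$$

**Definition 2.1.** *The basis is* stable *if every $X_s$ is a well-posedness class, that is, if $A$ maps every $X_s$ homeomorphically onto its image.*

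Stability is equivalent to $\sigma_s>0$ for all $s$. Necessity is part of [5, Theorem 3.1], and sufficiency follows from $X_s-X_s\subset X_{2s}$. In a stable basis, minimising sequences for (2.1) and (2.2) are bounded. As $|\cdot|_0$ is weakly lower semi-continuous, minimisers exist. They need not be unique.

**Definition 2.2.** *Take $y=Ax$, and let $s\to\infty$ in (2.1) or $\alpha\to0$ in (2.2). The method* converges *at $x$ if every choice of minimisers tends to $x$. It* blows up *at $x$ if the smallest norm of a minimiser has upper limit $\infty$.*

In both methods the residual tends to zero. Hence, if $A$ has closed range, every basis is stable and both methods converge everywhere.

## 3. The spectral criterion

**Theorem 3.1.** *Assume that the range of $A$ is not closed. The following are equivalent.*

1. *There is a stable orthonormal basis in which (2.1) converges at every $x\in X$.*
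2. *There is a stable orthonormal basis in which (2.2) converges at every $x\in X$.*
3. *There are $0<q<1$ and $t_0>0$ such that*
$$\Sigma\cap[qt,t]\ne\emptyset\qquad\text{for all }0<t\le t_0.\tag{3.1}$$

*If (3.1) fails, then in every stable orthonormal basis both methods blow up on a residual subset of $X$.*

Condition (3.1) implies that $A$ is not compact. Its sufficiency is therefore contained in the next result, which includes noisy data.

**Theorem 3.2.** *Let $A$ be non-compact with non-closed range, and let $\omega\colon[0,\infty)\to[1,\infty)$ be non-decreasing and unbounded. There are a stable orthonormal basis and integers $s_1<s_2<\cdots$ with the following properties, for every $x\in X$ and all data with $\|y^\delta-Ax\|\le\delta$.*

1. *If (3.1) holds, the minimisers of (2.1) tend to $x$ whenever $s\to\infty$ and $\delta\omega(s)\to0$. Those of (2.2) tend to $x$ whenever $\alpha\to0$ and $\delta\omega(1/\alpha)\to0$.*
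2. *Without (3.1), the assertion about (2.1) remains true if $s$ is restricted to the sequence $(s_j)$.*

In particular, compactness is the only obstruction to the existence of a stable basis. Also, blow-up does not exclude convergence along specially chosen parameters.

## 4. Construction of the basis

Let $A$ be as in Theorem 3.2. Choose $c>0$ such that $X''=E(c,1]X$ is infinite dimensional. Its orthogonal complement $X'$ is also infinite dimensional, and we write $x=x'+x''$ accordingly. Then $AX'\perp AX''$ and $\|x''\|\le\|Ax\|/c$.

The second assertion of the following lemma is essentially the constructive half of [9]. We derive it from Babenko's theorem [1]: for $|a|<1/2$, the real trigonometric system multiplied by $|t|^a$ is a Schauder basis of $L^2(-\pi,\pi)$.

**Lemma 4.1.** *The space $X'$ has a Schauder basis $(b_i)$ such that $(Ab_i)$ is orthonormal. If (3.1) holds, then $(b_i)$ can be chosen bounded.*

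*Proof.* For $0<r<1$, decompose $X'$ into the spaces $H_l=E(cr^{l+1},cr^l]X$, $l\ge0$. Let $D$ act as multiplication by $r^l$ on $H_l$. Then $|A|^{-1}D$ is an isomorphism of $X'$. If $(u_i)$ is an orthonormal basis of $X'$ made of elements of the $H_l$, then $(D^{-1}u_i)$ is an orthogonal basis. Thus $b_i=|A|^{-1}u_i$ has the required properties.

Under (3.1), choose $r$ so small that every $H_l$ is infinite dimensional. Put $\phi(t)=|t/\pi|^{1/4}$. Identify $X'$ isometrically with $L^2(-\pi,\pi)$ so that $H_l$ consists of the functions supported in $\{r^{l+1}<\phi\le r^l\}$. Multiplication by $\phi$ followed by $|A|^{-1}$ is again an isomorphism. Let $(u_i)$ be the orthonormal trigonometric system. The isomorphism maps the bounded Schauder basis $(u_i/\phi)$ to a bounded Schauder basis $(b_i)$ with $|A|b_i=u_i$. ∎

*Proof of Theorem 3.2.* Define
$$\Pi_jx=\sum_{i\le j}\langle Ax,Ab_i\rangle b_i,\qquad K_j=\Big(\sum_{i\le j}\|b_i\|^2\Big)^{1/2}\ge1.$$
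Then $\Pi_j$ is a projection onto $\operatorname{span}(b_1,\dots,b_j)$, $\Pi_jx=\Pi_jx'\to x'$, and $\|\Pi_jx\|\le K_j\|Ax\|$. Starting from $n_1=1$, choose increasing sequences of integers with
$$s_j\ge j^2K_j^4N_j,\qquad \omega(s_j)\ge K_j,\qquad n_{j+1}\ge j^2K_j^2s_j,$$
where $N_j=n_1+\dots+n_j$.

Let $(f_j)$ be the Gram–Schmidt orthonormalisation of $(b_j)$. Split $X''$ into orthogonal subspaces $X_j''$ of dimension $n_j-1$. In the block $\mathbb Rf_j\oplus X_j''$, choose an orthonormal basis in which every coordinate of $f_j$ equals $n_j^{-1/2}$. The union of these bases is our basis of $X$.

If $z\in X_{s_J}$, then $\sum_{i>J}\langle z,f_i\rangle^2\le s_J\|z\|^2/n_{J+1}$. Since $\mathrm{Id}-\Pi_J$ annihilates $f_1,\dots,f_J$ and has norm at most $2K_J$, we obtain
$$\|z'-\Pi_Jz\|\le2\|z\|/J.\tag{4.1}$$
Hence $(1-2/J)\|z\|\le(c^{-1}+K_J)\|Az\|$, and the basis is stable.

Now let $j\le J$ and $s_j\le s\le s_J$. Let $z$ solve (2.1) with data $y^\delta$, and put $\varrho=y^\delta-Az$. Selecting the smallest coefficients, we find $T\subset\operatorname{supp}z$ with
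$$|z-z_T|_0\le s-N_j,\qquad \|z_T\|^2\le N_j\|z\|^2/s.$$
For $v$ in the first $j$ blocks, $z-z_T+v$ belongs to $X_s$. Optimality gives $\langle\varrho,Az_T\rangle=0$ and then $2\langle\varrho,Av\rangle\le(\|z_T\|+\|v\|)^2$. Rescaling $v$ yields $|\langle\varrho,Av\rangle|\le2\|z_T\|\|v\|$. With $v=b_1,\dots,b_j$ we get
$$\|\Pi_j(z-x)\|\le K_j\delta+2K_j^2\|z_T\|\le\omega(s)\delta+2\|z\|/j.\tag{4.2}$$
Moreover, $\|A(z-x)\|\le d_s+2\delta$, where $d_s=\operatorname{dist}(Ax,AX_s)\to0$. Insert these estimates into
$$z-x=(\Pi_Jx-x')+(z-x)''+(\Pi_J-\Pi_j)(z-x)+\Pi_j(z-x)+(z'-\Pi_Jz).$$
This gives
$$\|z-x\|\le\|\Pi_Jx-x'\|+\Big(\frac1c+\sum_{j<i\le J}\|b_i\|\Big)(d_s+2\delta)+\omega(s)\delta+\frac4j\big(\|x\|+\|z-x\|\big).$$
Taking $J=j$ proves the second assertion. If $(b_i)$ is bounded, taking $J=j+1$ proves the first assertion for (2.1).

Finally, the minimal value in (2.2) tends to zero with $\alpha$ and $\delta$. A minimiser $z$ is a quasi-solution of order $s=|z|_0$, and eventually $s\le1/\alpha$. Along subsequences with $s\to\infty$, the case just proved applies. Along subsequences with constant $s$, the convergence $Az\to Ax$ and stability show that $z$ is Cauchy. Its limit is $x$ by injectivity. ∎

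## 5. Necessity of the criterion

It remains to prove the last assertion of Theorem 3.1. We first show that bounded minimisers and a large spectral gap produce a projection with a strong approximation property for sparse vectors. We then show that such projections cannot exist.

Let $G$ be an orthogonal projection on $\ell^2(\mathbb N)$. For finite $S$ and $\eta>0$, let $\nu_\eta(S)$ be the largest dimension of a subspace of $\ell^2(S)$ on which $\|Gv\|\le\eta\|v\|$. Equivalently, it is the number of eigenvalues of $\pi_SG\pi_S$ on $\ell^2(S)$ that are at most $\eta^2$. It increases with $S$ and $\eta$, and deleting one index lowers it by at most one.

A subspace of dimension $\nu$ can match at most $\nu$ coordinates of a generic vector. Dimension counts of this kind underlie the generic uniqueness of sparse representations [6, 12, 15]. We need an approximate version whose tolerance is independent of $G$ and of the size of the support.

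**Lemma 5.1.** *For every $0<\theta<1$ there is $0<\delta\le\theta$ with the following property. Let $G$ be an orthogonal projection, $n\ge1$, $|S|\le n$ and $u\in\ell^2(S)$. Then there is $g\in\ell^2(S)$ with $\|g\|\le\theta$ such that*
$$|\{i\in S:h_i=u_i+g_i\}|\le\nu_\theta(S\cup\operatorname{supp}h)+\theta n\tag{5.1}$$
*whenever $|\operatorname{supp}h\setminus S|\le n$, $\|h\|\le1/\theta$ and $\|Gh\|\le\delta$.*

*Proof.* Let $J=\lceil14/\theta\rceil$. We shall choose $\theta>\varepsilon_1>\dots>\varepsilon_J=\delta$ successively. Put $F_1=S$ and
$$F_{j+1}=F_j\cup\{i:\|\pi_{F_j}Ge^i\|>\varepsilon_j^3\}.$$
Since $\sum_i\|\pi_{F_j}Ge^i\|^2\le|F_j|$, we have $|F_j|\le c_jn$, where $c_1=1$ and $c_{j+1}=2c_j\varepsilon_j^{-6}$. Every $h$ as in the statement has at most $n/J$ non-zero coordinates in $F_{j+1}\setminus F_j$ for some $j\le J$.

Fix $j$ and consider the vectors $h$ with this property. Write $\varepsilon=\varepsilon_j$, and let $K$ denote constants depending only on $\theta$ and $c_j$. Split $h=h^0+h^1+h^2$ into its parts on $F_j$, on $F_{j+1}\setminus F_j$, and outside $F_{j+1}$.

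There are at most $(eJc_{j+1})^{n/J}$ possible supports for $h^1$. For each of them, $(3/(\theta\varepsilon))^{n/J}$ balls of radius $\varepsilon$ cover the possible vectors. Thus $K^n\varepsilon^{-7n/J}$ such balls cover all the $h^1$.

Let $\Gamma$ be a standard Gaussian vector in $\ell^2(F_j)$. Since $\|h^2\|_{4/3}\le n^{1/4}/\theta$, Hölder's inequality gives
$$\mathbb E\sup_h\langle\Gamma,\pi_{F_j}Gh^2\rangle\le\frac{n^{1/4}}\theta\Big(3\sum_{i\notin F_{j+1}}\|\pi_{F_j}Ge^i\|^4\Big)^{1/4}\le K\varepsilon^{3/2}\sqrt n.$$
Sudakov's inequality [7, Theorem 3.18] bounds $\varepsilon\sqrt{\log N}$, where $N$ is the $\varepsilon$-covering number of a set, by an absolute constant times this expected supremum. Hence $K^n$ balls of radius $\varepsilon$ cover all the $\pi_{F_j}Gh^2$.

Now fix $U=S\cup\operatorname{supp}h^0\subset F_j$. There are at most $2^{c_jn}$ choices, and $|U|\le2n$. The vectors
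$$\pi_UGh^0=\pi_UG(h-h^1-h^2)$$
lie in $K^n\varepsilon^{-7n/J}$ balls of radius $3\varepsilon$. Invert $\pi_UG\pi_U$ on its spectral subspace above $\theta^2$, and cover the remaining $\nu_\theta(U)$ dimensions by a net. The vectors $h^0$ then lie in $K^n\varepsilon^{-7n/J-\nu_\theta(U)}$ balls of radius $K\varepsilon$.

Choose the coordinates of $g$ independently and uniformly in $[-\theta/\sqrt n,\theta/\sqrt n]$. For $D\subset S$ with $|D|=d\ge1$, the probability that $(u+g)_D$ lies in a given ball of radius $K\varepsilon$ is at most
$$(2\pi e/d)^{d/2}(K\varepsilon)^d\big(\sqrt n/(2\theta)\big)^d.$$
As $(n/d)^d\le e^n$, this is at most $K^n\varepsilon^d$ with a larger $K$. Sum over $U$, over the balls, and over the sets $D$ with $d>\nu_\theta(U)+\theta n$. The probability that one of our vectors $h$ violates (5.1) is at most $(K\varepsilon^{\theta/2})^n$. We choose $\varepsilon_j$ so that $K\varepsilon_j^{\theta/2}<1/J$ and sum over $j$. ∎

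For the rest of this section we assume, seeking a contradiction, that the range of $A$ is not closed, (3.1) fails, the basis is stable, and one of the two methods fails to blow up on a non-meagre set.

**Lemma 5.2.** *There is $C\ge1$ such that, for every large integer $k$, there are an orthogonal projection $G$ with infinite dimensional kernel and an integer $m\ge1$ with the following properties.*

**(A)** *If $u\in X_k$ vanishes on $\{1,\dots,m\}$, then $\|Gu\|\ge\|u\|/C$.*

**(B)** *If $S$ is finite, $u\in\ell^2(S)$ and $\|u\|\le1$, then there is $h$ with*
$$\|Gh\|\le1/k,\qquad\|u-h\|\le C(\|Gu\|+1/k),$$
*such that $T=\operatorname{supp}h\setminus S$ satisfies*
$$|T|\le2|S|+4m,\qquad |T|\le\nu_{1/k}(S\cup T)+3|S|/k+8m.$$

*Proof.* Let $M_R$ be the set of those $x$ for which the method, with data $Ax$, has a minimiser of norm at most $R$ for every parameter. By weak compactness and lower semi-continuity, $M_R$ is closed. Stability bounds the minimisers for bounded $s$, and for $\alpha$ bounded away from zero. So every point without blow-up belongs to some $M_R$ with $R\in\mathbb N$. Consequently some $M_R$ contains a closed ball of radius $\rho>0$ whose centre $x_0$ lies in some $X_{m_0}$, $m_0\ge1$.

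We claim that there is $C_0\ge1$ such that, for $0<\theta<1$, $n\ge1$, $u\in X_n$ and $w\in X$, some $z$ satisfies
$$|z|_0\le(1+\theta)n+2m_0,\quad\|z\|\le C_0\|u-w\|,\quad\|A(z-u)\|\le C_0\theta^{-1/2}\|Aw\|.\tag{5.2}$$
If $w=u$, take $z=0$, and if $w=0$, take $z=u$. Otherwise rescale so that $\|u-w\|=\rho$, and put $x=x_0+u-w$. Take a minimiser $\hat z$ of norm at most $R$ for the data $Ax$ and the parameter $s=n+m_0$ or $\alpha=\|Aw\|^2/(\theta n)$. In either case, comparison with $x_0+u$ gives
$$|\hat z|_0\le(1+\theta)n+m_0,\qquad\|A(\hat z-x)\|^2\le(m_0+2)\|Aw\|^2/\theta.$$
Then $z=\hat z-x_0$ satisfies (5.2), because $z-u=\hat z-x-w$.

Put $C=5C_0$ and $\theta=1/k$. Take $\delta$ from Lemma 5.1 and let $q=\delta\sqrt\theta/(6C_0)$. Since (3.1) fails, there is $0<t<\sigma_{3k+2m_0}$ such that $P=E[qt,t]$ has finite rank. Set $G=E(t,1]$. Its kernel is infinite dimensional because the range of $A$ is not closed. Choose $m\ge m_0$ so that $\Omega=\{1,\dots,m\}$ satisfies $\|(\mathrm{Id}-\pi_\Omega)P\|\le\delta/2$. With $w=u-Gu-Pu$, the last two estimates in (5.2) give
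$$\|z\|\le C_0(\|Gu\|+\|Pu\|),\qquad t\|G(z-u)\|\le\|A(z-u)\|\le\delta t\|u\|/6.\tag{5.3}$$

Suppose that a unit vector $u$ violates (A). Then $\|Pu\|\le\delta/2$, so $\|z\|\le1/2$ for large $k$. Hence $\sigma_{3k+2m_0}/2\le\|A(u-z)\|\le t/6$, contrary to the choice of $t$.

For (B), take $g$ from Lemma 5.1 with $n=2|S|+4m$. The vector $\tilde u=u+g-\pi_\Omega Pu$ lies in $X_{|S|+m}$ and differs from $u-Pu+g$ by at most $\delta/2$. Therefore
$$\|\tilde u\|\le3,\qquad\|P\tilde u\|\le2\theta,\qquad\|G(\tilde u-u-g)\|\le\delta/2.$$
Apply (5.3) to $\tilde u$. The resulting $z$ has $|z|_0\le(1+\theta)|S|+4m\le n$, and $h=u+g-z$ satisfies
$$\|Gh\|\le\delta,\qquad\|u-h\|\le\theta+C_0(\|Gu\|+4\theta)\le C(\|Gu\|+\theta).$$
In particular $\|h\|\le1/\theta$ for large $k$. Now $T=\operatorname{supp}z\setminus S$, so
$$|T|=|z|_0-|S|+|S\setminus\operatorname{supp}z|.$$
By (5.1), the last term is at most $\nu_\theta(S\cup T)+\theta n$. ∎

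From now on, vectors and sets depend on $k$, as do $G$ and $m$. To avoid repeated passage to subsequences, we take all limits and the symbols $o$ and $O$ along a fixed free ultrafilter. Assertions are understood to hold for a set of $k$ in this ultrafilter. The numbers $\varepsilon,\eta,p,p',\tau$ do not depend on $k$, and
$$\gamma=1/(4C).$$
A *scale* is a sequence of positive integers $n$ with $m=o(n)$. A vector $h$ is *null* if $\|h\|=O(1)$ and $\|Gh\|=o(1)$. At a given scale, it is *almost supported* in $S$ if $|\operatorname{supp}h\setminus S|=o(n)$. By homogeneity, we may use (B) whenever $\|u\|=O(1)$.

**Lemma 5.3.** *Let $n$ be a scale, $|F|=O(n)$ and $\nu_\gamma(F)=o(n)$. Let $\xi=n^{-1/2}Q\zeta$, where $Q$ acts on $\ell^2(F)$, $\|Q\|=O(1)$, and $\zeta$ has independent centred coordinates bounded by one. Then some realisation of $\xi$ satisfies $\|\xi\|^2=\mathbb E\|\xi\|^2+o(1)$ and $\langle\xi,h\rangle=o(1)$ for every null $h$ almost supported in $F$.*

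*Proof.* Let $\Pi$ be the spectral projection of $\pi_FG\pi_F$ on $\ell^2(F)$ for $[0,\gamma^2]$. Write $\xi=\Pi\xi+\pi_FGL\xi$, where $L$ acts on $\ell^2(F)$ and $\|L\|\le\gamma^{-2}$. The operator $M=GLQ$ has $\|M\|=O(1)$ and $\|M\|_{HS}^2=O(n)$. By independence,
$$\mathbb E\|\Pi\xi\|^2\le\|Q\|^2\nu_\gamma(F)/n=o(1),\qquad\operatorname{Var}\|\xi\|^2\le2\|Q^*Q\|_{HS}^2/n^2=o(1),$$
$$\mathbb E\|GL\xi\|_4^4\le3n^{-2}\sum_i\|M^*e^i\|^4=O(1/n).$$
By Markov's inequality, some realisation has the asserted norm and satisfies $\|\Pi\xi\|=o(1)$ and $\|GL\xi\|_4=O(n^{-1/4})$. Now
$$\langle\xi,h\rangle=\langle\Pi\xi,h\rangle+\langle L\xi,Gh\rangle-\langle GL\xi,h-h_F\rangle.$$
All three terms tend to zero, the last because $\|h-h_F\|_{4/3}=o(n^{1/4})$. ∎

The next lemma is the central step. Random coordinate restrictions are a classical tool in restricted invertibility [2]. We choose their density slightly below the point at which singular values of size $\gamma$ appear in positive proportion.

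**Lemma 5.4.** *If $n$ is a scale and $|F|=O(n)$, then $\nu_\gamma(F)=o(n)$.*

*Proof.* Suppose that $\lim\nu_\gamma(F)/n>0$. We may delete $1,\dots,m$ from $F$. Put $a_i=Ge^i$, and note that $\sum_i\|La_i\|^2\le\|L\|_{HS}^2$ for every operator $L$.

*Step 1: enlarging $F$.* Let $V_0=G\ell^2(F)$, $d_i=\operatorname{dist}(a_i,V_0)$, and
$$F(\varepsilon)=\{i>m:d_i\le\varepsilon\},\qquad0<\varepsilon\le\gamma.$$
By (A), $\|a_i\|\ge4\gamma$ for $i>m$. Since $\sum_i\|\pi_{V_0}a_i\|^2\le|F|$, it follows that $|F(\gamma)|=O(n)$.

Put $\beta_0=\inf_\varepsilon\lim|F(\varepsilon)|/n$. Let $l_k$ be the largest integer $l\le k$ with $|F(\gamma/l)|\ge(\beta_0-1/l)n$. Then $l_k\to\infty$, and $F'=F(\gamma/l_k)$ contains $F$ and satisfies
$$\max_{i\in F'}d_i=o(1),\qquad\inf_\varepsilon\lim|F(\varepsilon)\setminus F'|/n=0.\tag{5.4}$$

*Step 2: choosing a density.* Attach independent uniform variables in $[0,1]$ to the points of $F'$. Let $S_p$ consist of the points whose variable is at most $p$, and define
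$$\lambda(p)=\inf\{\eta>0:\lim\mathbb E\nu_\eta(S_p)/n>0\},\qquad0<p\le1.$$
This function is non-increasing and bounded by one, and $\lambda(1)\le\gamma$.

It is also continuous. Let $0<\tau<1/2$ and $R=S_p\setminus S_{(1-\tau)p}$. Given $S_p$, take a subspace of $\ell^2(S_p)$ of dimension $d=\nu_\eta(S_p)$ on which $\|Gv\|\le\eta\|v\|$. The compression of $\pi_R$ to it has expected trace $\tau d$. Hence $\|v_R\|^2\le2\tau\|v\|^2$ on a subspace of expected dimension at least $d/2$. Applying $v\mapsto v-v_R$ to this subspace shows that
$$\lambda(p)\le\lambda((1-\tau)p)\le\frac{\lambda(p)+\sqrt{2\tau}}{\sqrt{1-2\tau}},$$
which proves continuity.

Next we show that $\lambda(p)\ge2\gamma$ for small $p$. Let $v$ be a random vector supported in $S_p$ whose coordinates are polynomials of degree at most $k$ in the indicators $1_{i\in S_p}$. Expand it in the orthonormal system
$$\chi_B=\prod_{i\in B}\frac{1_{i\in S_p}-p}{\sqrt{p(1-p)}},\qquad B\subset F',$$
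as $v=\sum_{|B|\le k}\chi_Bv^B$, and put $\hat v=\sum_B\chi_B\pi_Bv^B$. The $i$-th coordinate of $v-\hat v$ is the average of $v_i$ over the $i$-th indicator. Since $v_i=0$ when $i\notin S_p$, this gives
$$\mathbb E\|v-\hat v\|^2=p\,\mathbb E\|v\|^2,\qquad\mathbb E\|\hat v\|^2=(1-p)\mathbb E\|v\|^2.$$
Property (A) applies to each $\pi_Bv^B$. Thus, for small $p$,
$$(\mathbb E\|Gv\|^2)^{1/2}\ge\big(4\gamma\sqrt{1-p}-\sqrt p\big)(\mathbb E\|v\|^2)^{1/2}\ge2\gamma(\mathbb E\|v\|^2)^{1/2}.$$
For fixed $l\ge1$, take $v=(\pi_{S_p}-\pi_{S_p}G\pi_{S_p})^le^i$ and sum the squared inequalities over $i\in F'$. With $\mu$ running through the eigenvalues of $\pi_{S_p}G\pi_{S_p}$ on $\ell^2(S_p)$, we obtain $\mathbb E\sum_\mu(\mu-4\gamma^2)(1-\mu)^{2l}\ge0$. For $\eta<2\gamma$, therefore,
$$(4\gamma^2-\eta^2)(1-\eta^2)^{2l}\,\mathbb E\nu_\eta(S_p)\le(1-4\gamma^2)^{2l}|F'|.$$
Divide by $n$, take the limit in $k$, and let $l\to\infty$. This proves $\lambda(p)\ge2\gamma$.

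By continuity there are $p<p'$ with $\gamma<\lambda(p')\le\lambda(p)<2\gamma$. Hence
$$\mathbb E\nu_\gamma(S_{p'})=o(n),\qquad\lim\mathbb E\nu_{2\gamma}(S_p)/n>0.\tag{5.5}$$

*Step 3: choosing a support.* Let
$$Z=\{i\in F'\setminus S_p:\operatorname{dist}(a_i,G\ell^2(S_p))\le\gamma/2\},\qquad Z'=Z\cap S_{p'}.$$
For $i\in Z'$, choose $u^i\in\ell^2(S_p)$ with $\|G(e^i-u^i)\|\le\gamma/2$. The operator $L\colon e^i\mapsto e^i-u^i$ on $\ell^2(Z')$ satisfies $\|Lv\|\ge\|v\|$ and $\|GL\|_{HS}^2\le\gamma^2|Z'|/4$. Thus $\nu_\gamma(S_{p'})\ge3|Z'|/4$. Since $\mathbb E|Z'|\ge(p'-p)\mathbb E|Z|$, we get $\mathbb E|Z|=o(n)$.

As $\nu_{2\gamma}(S_p)\le|F'|=O(n)$, (5.5) and Markov's inequality provide a realisation $S$ of $S_p$ with
$$\nu_\gamma(S)+|Z|=o(n),\qquad\lim\nu_{2\gamma}(S)/n>0.\tag{5.6}$$

*Step 4: for this $S$, the set $T$ in (B) has size $o(n)$.* Let $W\subset\ell^2(S)$ be the spectral subspace of $\pi_SG\pi_S$ above $\gamma^2$, and let $V=GW$. By (5.4),
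$$\|(\mathrm{Id}-\pi_{V_0})\pi_V\|_{HS}^2\le\gamma^{-2}\sum_{i\in S}d_i^2=o(n).$$
Moreover,
$$d_i\le\operatorname{dist}(a_i,V)+\|(\mathrm{Id}-\pi_{V_0})\pi_Va_i\|.$$
So, for fixed $\varepsilon\le\gamma$, all but $o(n)$ of the indices $i>m$ outside $F(\varepsilon)$ satisfy $\operatorname{dist}(a_i,V)\ge\varepsilon/2$. The same inequality holds on $F'\setminus(S\cup Z)$.

Suppose that $\beta=\lim|T|/n>0$. Choose $\varepsilon$ with $\lim|F(\varepsilon)\setminus F'|/n<\beta/2$. Then the inequality holds on at least half of $T$. The contraction $(\mathrm{Id}-\pi_V)G$ on $\ell^2(T)$ therefore has squared Hilbert–Schmidt norm at least $\varepsilon^2|T|/8$. Hence it is bounded below by $\varepsilon/4$ on a subspace $W'$ of dimension at least $\varepsilon^2|T|/16$. For $w\in W$ and $w'\in W'$,
$$\|G(w+w')\|\ge\max\{\varepsilon\|w'\|/4,\ \gamma\|w\|-\|w'\|\}.$$
So $G$ is bounded below on $W\oplus W'$, uniformly in $k$. Consequently
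$$\nu_{1/k}(S\cup T)\le\nu_\gamma(S)+(1-\varepsilon^2/16)|T|,$$
which contradicts (B).

*Step 5: the contradiction.* Apply Lemma 5.3 on $S$, with random signs $\zeta$ and with $Q$ the spectral projection of $\pi_SG\pi_S$ for $[0,4\gamma^2]$. By (5.6), $\lim\|\xi\|>0$, and $\|G\xi\|\le2\gamma\|\xi\|$. Property (B) and Step 4 give a null vector $h$, almost supported in $S$, with $\|\xi-h\|\le\|\xi\|/2+o(1)$. This is incompatible with $\langle\xi,h\rangle=o(1)$. ∎

**Lemma 5.5.** *Let $n$ be a scale and let $w$ be null with $|w|_0=O(n)$. Then $w$ is within distance $o(1)$ of a vector with at most $n/2$ non-zero coordinates.*

*Proof.* We may assume that $\|w\|\le1$. Let $F=\operatorname{supp}w$, and let $v$ be the part of $w$ on the coordinates with $|w_i|\le2/\sqrt n$. Since $|w-v|_0\le n/4$, it suffices to prove $\|v\|=o(1)$.

Let $R\subset\operatorname{supp}v$ contain each index independently with probability $\tau$, and put $\xi=v_R-\tau v$. By Lemma 5.4, Lemma 5.3 applies on $F$ with $Q=\operatorname{diag}(\sqrt n\,v_i)$ and $\zeta_i=1_{i\in R}-\tau$ on $\operatorname{supp}v$. Fix the resulting realisation, so that
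$$\|\xi\|^2=\tau(1-\tau)\|v\|^2+o(1).\tag{5.7}$$

Apply (B) to $S=F\setminus R$ and $u=w-v_R$, noting that $\|Gu\|\le\|v_R\|+o(1)$. We obtain a null vector $h$ with
$$\|w-h\|\le(C+1)\|v_R\|+o(1).$$
By (B) and Lemma 5.4, applied to $S\cup T$, the vector $h$ is almost supported in $S$. The bound on the coordinates of $v$ then gives $\langle h,v_R\rangle=o(1)$. Also, $w-h$ is null and almost supported in $F$, so $\langle w-h,\xi\rangle=o(1)$. Hence
$$\|v_R\|^2=\langle w-h,v_R\rangle+o(1)=\tau\langle w-h,v\rangle+o(1)\le\tau(C+1)\|v_R\|\|v\|+o(1).$$
It follows that $\lim\|\xi\|\le\tau(C+2)\lim\|v\|$. For small $\tau$, this and (5.7) force $\lim\|v\|=0$. ∎

*Completion of the proof of Theorem 3.1.* Use the scale $n=km$. For each $k$, call a unit vector $w$ *admissible* if $\|Gw\|\le\gamma$ and
$$|\langle w,v\rangle|\le1/2\quad\text{for all unit vectors }v\in X_n\text{ with }\|Gv\|\le\gamma.$$
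The kernel of $G$ contains unit vectors of arbitrarily small supremum norm, namely normalised sums over a sufficiently sparse subsequence of an orthonormal sequence. Truncating and normalising one of them gives a finitely supported admissible vector. Choose an admissible $w$ with minimal $N=|w|_0$. Testing with $v=w$ shows that $N>n$, so $N$ is a scale.

Let $\mathcal N$ be the linear space of null vectors $v$ with $|v|_0=O(n)$. We measure distances to $\mathcal N$ in the semi-inner product $\lim\langle\cdot,\cdot\rangle$. By Lemma 5.5, every element of $\mathcal N$ is within $o(1)$ of $X_n$. Thus the distance from $w$ to $\mathcal N$ is at least $\sqrt3/2$.

Property (B) gives a null vector $h$ with $|h|_0=O(N)$ and $\|w-h\|\le1/4+o(1)$. Its distance $d$ to $\mathcal N$ exceeds $1/2$. Choose $v^0\in\mathcal N$ with $\lim\|h-v^0\|^2\le100d^2/99$. Then $w'=(h-v^0)/\|h-v^0\|$ is null, $|w'|_0=O(N)$, and
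$$|\lim\langle w',v\rangle|\le\tfrac1{10}\lim\|v\|\qquad\text{for all }v\in\mathcal N.\tag{5.8}$$
By Lemma 5.5, we may change $w'$ by $o(1)$ so that it is a unit vector with $|w'|_0\le N/2$.

By minimality of $N$, the vector $w'$ is not admissible. Since it is null, there is a unit vector $v\in X_n$ with $\|Gv\|\le\gamma$ and $|\langle w',v\rangle|>1/2$. By (B), $v$ is within $1/4+o(1)$ of an element of $\mathcal N$. Now (5.8) gives
$$\frac12\le|\lim\langle w',v\rangle|\le\frac14+\frac1{10}\cdot\frac54=\frac38.$$
This contradiction shows that each method blows up on a residual set. The intersection of these two sets is residual, and the theorem follows. ∎

## 6. Examples

**Example 6.1.** The operator of [5, Example 4.2] is
$$Ax=x-\sum_kc_k\langle x,\eta_k\rangle\eta_k,\qquad0<c_k<1,\quad c_k\to1,$$
where the $\eta_k$ are the normalised indicators of disjoint blocks of length $k$. The standard basis is stable. Since $\Sigma=\{0,1\}$, both methods blow up on a residual set, for every choice of $(c_k)$ and in every stable basis.

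By contrast, the orthogonal sum of infinitely many copies of $A$ satisfies (3.1) if $1-c_k=2^{-k}$. It does not if $1-c_k=1/(k+1)!$.

**Example 6.2.** Let $A$ be convolution on $L^2(\mathbb R^d)$ with a real kernel $\kappa\in L^1$ such that $\hat\kappa\ne0$ almost everywhere. As $\hat\kappa$ is continuous and vanishes at infinity, $\Sigma=[0,\max|\hat\kappa|]$. Hence there is a stable basis in which both methods converge everywhere. A Gaussian kernel gives the backward heat equation.

The last example shows that Theorem 3.1 needs the well-posedness of all the sets $X_s$. No finite number of them suffices.

**Example 6.3.** Define $A$ as in Example 6.1, but with blocks of a fixed length $d\ge3$. Again $\Sigma=\{0,1\}$. A vector $v$ in one block with at least one zero coordinate there satisfies $\|Av\|\ge\|v\|/\sqrt d$. Thus $X_s$ is a well-posedness class whenever $2s<d$.

Let $z$ be the least squares solution for the data $Ax$ on any finite support. On a block contained in this support, $z$ equals $x$. On every other block $B$ we have $\|z_B\|\le\sqrt d\|Az_B\|\le\sqrt d\|x_B\|$. All these solutions therefore lie in one compact subset of $X$. Consequently quasi-solutions exist, and by injectivity they converge to $x$.

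## 7. Conclusion

For bounded injective operators with non-closed range on a separable real Hilbert space, a suitable orthonormal basis makes all sparsity classes well-posed exactly when the operator is not compact. If quasi-solutions or $\ell^0$-Tikhonov minimisers are also to converge for every solution along the full range of parameters, the exact requirement is (3.1). It concerns the gaps of the essential spectrum, and it can hold for severely ill-posed problems while failing for very mildly ill-posed ones. The negative result applies to every stable basis. The bases in the positive result are built from the spectral decomposition of the operator, and we have not decided convergence in a prescribed basis when (3.1) holds.
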